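\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Sl}{\mathcal S}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exact low rank approximation of Prony systems]{On an exact min-max principle for low rank approximations of Prony systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the moments $m_0,\ldots,m_N$ of a spike train signal can be fitted with at most $l$ complex nodes. For exact data this is decided by Kronecker's theorem on the rank of the Hankel matrix. We extend that theorem, with no loss, to any compact convex set $K$ of data: if each vector of a subspace of codimension $l$ is annihilated by some Hankel matrix from $K$, then one matrix from $K$ has rank at most $l$. The reason is topological: nodes that can be moved continuously over the whole Riemann sphere can be deleted. It follows that, in every norm and for every rank, the distance to the signals with $l$ nodes is given exactly by a Courant--Fischer formula and by an Eckart--Young formula. Ordinary singular values cannot play this role. We show that they may underestimate the distance by a factor proportional to the size of the matrix, and that this order is sharp when the $l$ nodes are resolved.
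\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

The {\it Prony system}
\begin{align}\label{eq.prony}
\sum_{j=1}^d a_jx_j^i=m_i, && i=0,1,\ldots,N,
\end{align}
asks for amplitudes $a_j$ and nodes $x_j$ such that the spike train signal $F(x)=\sum_j a_j\delta(x-x_j)$ has prescribed moments. Nodes and amplitudes are complex unless stated otherwise.

\smallskip

Such systems are basic in super-resolution and in approximation by exponential sums; see \cite{BGY,BM,LZ} and the references there. In these applications one knows only that the moment vector lies in a convex set $K$, typically a small ball in some norm. If the nodes are close together, $K$ may contain the moments of a signal with fewer nodes. In that case no algorithm can certify the true number of nodes.

\smallskip

We now fix the notation. Let $\Pi_n$ be the space of complex polynomials of degree at most $n$, and let $\PP^n$ be its projectivization. We treat a nonzero $u\in\Pi_n$ as a binary form: it has $n$ roots on the Riemann sphere, $n-\deg u$ of them at infinity. Thus $\PP^n$ is the space of unordered $n$-tuples of nodes. A vector $m$ of the moment space $\M=\C^{N+1}$ acts on $\Pi_N$ by $m(\sum f_ix^i)=\sum f_im_i$. For $0\le d\le N$ its Hankel matrix with $d+1$ columns is
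\begin{equation}\label{eq.hankel}
H^{(d)}(m)=
\begin{bmatrix}
m_0&m_1&\dots&m_d\\
m_1&m_2&\dots&m_{d+1}\\
\vdots&\vdots&&\vdots\\
m_{N-d}&m_{N-d+1}&\dots&m_N
\end{bmatrix}.
\end{equation}
Identifying polynomials with coefficient vectors, we have $v^TH^{(d)}(m)u=m(uv)$ for $u\in\Pi_d$, $v\in\Pi_{N-d}$. For $u\in\PP^d$ put
$$
L_d(u)=\{m\in\M:\ H^{(d)}(m)u=0\}=(u\,\Pi_{N-d})^\perp,
\qquad
\Sl_l=\bigcup_{q\in\PP^l}L_l(q).
$$
The space $L_d(u)$ has dimension $d$ and depends continuously on $u$. If the roots of $u$ are finite and distinct, it consists of the moment vectors of all signals supported on these roots. Hence $\Sl_l$ is the closure of the set of moment vectors of signals with at most $l$ nodes.

If $m\in L_l(q)$ and $l\le d$, then $H^{(d)}(m)$ annihilates $q\,\Pi_{d-l}$, so its rank is at most $l$. The classical theorem of Kronecker and Sylvester (see \cite{IK}) gives the converse for $l\le d\le N-l$.

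\smallskip

Goldman and Yomdin \cite{GY} used the minors of the Hankel matrix to bound from below the moment distance to signals with fewer nodes. They also suggested, informally, that these minors measure the distance. We consider two problems which ask for an exact form of this principle.

\begin{problem}\label{prob.convex}
Given a compact convex set $K\subset\M$, decide from the kernels of the matrices $H^{(d)}(m)$, $m\in K$, whether $K$ meets $\Sl_l$.
\end{problem}

\begin{problem}\label{prob.dist}
Given a norm on $\M$, express the distance $\rho_l(m)=\dist(m,\Sl_l)$ exactly through the matrix $H^{(d)}(m)$.
\end{problem}

The model for Problem \ref{prob.dist} is the theorem of Adamjan, Arov and Krein \cite{AAK}. For an infinite Hankel matrix and the operator norm, the distance equals the singular value $\sigma_{l+1}$. Baratchart and Seyfert \cite{BS} found an $L^p$ analogue, in which topological min-max values replace singular values; see also \cite{BCQ}. These works are the closest in spirit to the present one. They concern infinitely many moments, nodes in a disc, and particular norms.

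For finite square matrices and the spectral norm, Rump \cite{Rump} showed that the Hankel distance to singularity is the least singular value. Approximation of rank one is analysed in \cite{KPP}. Beylkin and Monz\'on \cite{BM} observed numerically that singular values predict the number of nodes, and Kapralov, Musco and Sheth \cite{KMS} obtained exponentially accurate Hankel approximants of positive semidefinite Hankel matrices. For separated nodes, the noise level at which a node is lost was estimated by Liu and Zhang \cite{LZ}. We know of no earlier exact result for finite data that covers all ranks and all norms.

\smallskip

Problem \ref{prob.convex} is treated in section \ref{sec.elim}. Our main result, Theorem \ref{thm.convex}, says that Kronecker's theorem holds for $K$ as it does for a point, although different kernel vectors may now come from different matrices. It follows from Theorem \ref{thm.family}: in a topologically nontrivial family of signals, a prescribed number of amplitudes must vanish simultaneously.

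\smallskip

Problem \ref{prob.dist} is treated in section \ref{sec.dist}. Theorem \ref{thm.minmax} states that for every norm and all $l\le d\le N-l$,
$$
\rho_l(m)=\min_{\codim V=l}\ \max_{0\ne u\in V}\ \dist\big(m,L_d(u)\big)
=\min_{\rank B\le l}\|H^{(d)}(m)-B\|_\times .
$$
Here $V$ runs over {\it all} subspaces of $\Pi_d$, $B$ runs over {\it all} matrices, and $\|\cdot\|_\times$ is an explicit extension of the given norm. As an application we get a converse to the bound of \cite{GY}.

Finally, section \ref{sec.sing} shows that $\rho_l/\sigma_{l+1}$ is unbounded in the spectral norm, even for positive signals and even if $o(l)$ extra nodes are allowed. So the min-max values above cannot be replaced by singular values, even up to a constant.

\section{Elimination of nodes}\label{sec.elim}

In this section we fix integers with
\begin{equation}\label{eq.range}
0\le l\le d\le N-l,\qquad k=d-l .
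\end{equation}
For the usual Prony system, where $N=2d-1$, this allows every $l<d$. We first show that $k$ of the $d$ nodes disappear somewhere in a continuous family of signals, and then pass to convex sets of data. Homology and cohomology have rational coefficients.

\smallskip

It is convenient to divide the nodes into groups. Let $d=d_1+\dots+d_s$ and $Y=\PP^{d_1}\times\dots\times\PP^{d_s}$. For $y=(u_1,\ldots,u_s)\in Y$ write $u(y)=u_1\cdots u_s\in\PP^d$.

\begin{definition}
A continuous map $\varphi:X\to Y$ is called $k$-essential if the induced map $H_{2k}(X)\to H_{2k}(Y)$ is not zero.
\end{definition}

We will use two examples. The inclusion of a $k$-dimensional algebraic subvariety in $Y=\PP^d$ is $k$-essential, because the subvariety has positive degree. The graph map $(\PP^1)^k\to(\PP^1)^k\times\PP^l$ of any continuous map $(\PP^1)^k\to\PP^l$ is $k$-essential, because its first component is the identity.

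\begin{theorem}\label{thm.family}
Let $\varphi:X\to Y$ be $k$-essential. Let $m:X\to\M$ be continuous, with $m(\xi)\in L_d(u(\varphi(\xi)))$ for all $\xi\in X$. Then there are $\xi\in X$ and a divisor $q\in\PP^l$ of $u(\varphi(\xi))$ such that $m(\xi)\in L_l(q)$.
\end{theorem}

\begin{proof}
Let $\E_Y$ be the set of pairs $(y,m)$ such that $m\in L_d(u(y))$, but $m\notin L_l(q)$ for every divisor $q\in\PP^l$ of $u(y)$. It is an open subset of a vector bundle over $Y$. If the theorem fails, then $\varphi$ factors through the projection $\pi:\E_Y\to Y$. So it is enough to prove that
\begin{equation}\label{eq.goal}
\pi^*:H^{2k}(Y)\to H^{2k}(\E_Y)\quad\text{is zero.}
\end{equation}

Put $Y_0=(\PP^1)^d$. The manifolds $Y$ and $\E_Y$ are the quotients of $Y_0$ and $\E_{Y_0}$ by the finite group that permutes the nodes within each group. By the transfer theorem, the rational cohomology of the quotient of a manifold by a finite group injects into that of the manifold \cite[Chapter III]{Bredon}. Hence it is enough to prove \eqref{eq.goal} for $Y=Y_0$.

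\smallskip

We have $H^*(Y_0)=\Q[t_1,\ldots,t_d]/(t_1^2,\ldots,t_d^2)$, where $t_i$ is the hyperplane class of the $i$-th factor. For $S\subset\{1,\ldots,d\}$ put
$$
e_S=\sum_{i\in S}t_i,\qquad t_S=\prod_{i\in S}t_i,\qquad
\theta(S,j)=e_S-(N-|S|+2)\,t_j\quad (j\in S).
$$
Let $u_S$ be the product of the linear factors with indices in $S$, and let $L_S$ be the vector bundle over $Y_0$ with fibre $L_{|S|}(u_S)$. For $j\in S$, $L_{S\setminus j}$ is a subbundle of $L_S$ of corank one. The quotient line bundle records the amplitude of the $j$-th node.

\begin{lemma}\label{lem.chern}
$c_1(L_S/L_{S\setminus j})=\theta(S,j)$.
\end{lemma}

\begin{proof}
The line bundle with fibre $\C u_S$ is a tensor product of tautological line bundles, so its first Chern class is $-e_S$. The bundle with fibre $u_S\Pi_{N-|S|}$ is a sum of $N-|S|+1$ copies of it, and its dual is the quotient of the trivial bundle $\M$ by $L_S$. Therefore $c_1(L_S)=-(N-|S|+1)e_S$. In the same way $c_1(L_{S\setminus j})=-(N-|S|+2)(e_S-t_j)$. Subtracting proves Lemma \ref{lem.chern}.
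\end{proof}

Let $|S|\ge l$. By a {\it chain from $S$} we mean a sequence $S=S_0\supset S_1\supset\dots\supset S_r$ with $S_a=S_{a-1}\setminus j_a$ and $|S_r|=l$. Its {\it class} is the product $\prod_{a=1}^r\theta(S_{a-1},j_a)$.

\begin{lemma}\label{lem.span}
The linear span of the classes of the chains from $S$ contains every monomial $t_U$ with $U\subset S$ and $|U|=|S|-l$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. For $|S|=l$ the only class is the empty product $1$.

Let $|S|>l$, and fix $T\subset S$ with $|T|=|S|-l-1$. For each of the $l+1$ indices $j\in S\setminus T$, the monomial $t_T$ is by induction a combination of classes of chains from $S\setminus j$. So the span in question contains
\begin{equation}\label{eq.step}
\theta(S,j)\,t_T=e_St_T-(N-|S|+2)\,t_jt_T .
\end{equation}
Since $t_i^2=0$, we have $\sum_{j\in S\setminus T}t_jt_T=e_St_T$. Summing \eqref{eq.step} over $j\in S\setminus T$ therefore gives
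$$
(|S|+l-N-1)\,e_St_T .
$$
The coefficient is not zero, because $|S|+l\le d+l\le N$. Thus the span contains $e_St_T$, and by \eqref{eq.step} it contains each $t_jt_T$. Every $t_U$ has this form, which proves Lemma \ref{lem.span}.
\end{proof}

Now take a chain from $S_0=\{1,\ldots,d\}$; it has $k$ steps. By Lemma \ref{lem.chern} and the Whitney product formula, its class is the top Chern class of the rank $k$ bundle $L_{S_0}/L_{S_k}$. The pullback of this bundle to $\E_{Y_0}$ has the section
$$
(y,m)\mapsto m \bmod L_{S_k},
$$
which vanishes nowhere by the definition of $\E_{Y_0}$. Hence $\pi^*$ annihilates the class of the chain. By Lemma \ref{lem.span} these classes span $H^{2k}(Y_0)$. This gives \eqref{eq.goal} and completes the proof of Theorem \ref{thm.family}.
\end{proof}

\noindent{\bf Remark 1.} The bundles $L_d$ are dual to Schwarzenberger's secant bundles \cite{Sch}, and their Chern classes are classical. For the related topology of rational functions of a fixed degree see \cite{Segal}. The point of the proof is Lemma \ref{lem.span}. A given set of $k$ amplitudes need not vanish anywhere in the family, but some set must.

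\medskip

We now turn to Problem \ref{prob.convex}.

\begin{definition}
A polynomial $u\in\PP^d$ is called admissible for $K\subset\M$ if $H^{(d)}(m)u=0$ for some $m\in K$.
\end{definition}

In other words, the data can be fitted with nodes at the roots of $u$.

\begin{theorem}\label{thm.convex}
Let $K\subset\M$ be compact and convex, and assume \eqref{eq.range}. The following conditions are equivalent:
\begin{enumerate}[label=(\Roman*)]
\item $K$ meets $\Sl_l$.
\item There is a subspace of $\Pi_d$ of codimension $l$ all of whose nonzero elements are admissible.
\item There is a $k$-dimensional algebraic subvariety of $\PP^d$ all of whose points are admissible.
\item There is a continuous map $q:(\PP^1)^k\to\PP^l$ such that $z_1\cdots z_k\,q(z)$ is admissible for every $k$-tuple $z=(z_1,\ldots,z_k)$ of linear factors.
\end{enumerate}
\end{theorem}

Condition (IV) says that $k$ nodes can be placed anywhere, with the other $l$ nodes following continuously. The theorem deletes these $k$ nodes without enlarging $K$.

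\begin{proof}
Suppose that $K$ meets $L_l(q)$. Then the subspace $q\,\Pi_k$ satisfies (II), and the constant map $q$ satisfies (IV). Clearly (II) implies (III).

Assume (III) or (IV). By the two examples above, there are a compact metric space $X$ and a $k$-essential map $\varphi:X\to Y$ such that each $u_\xi=u(\varphi(\xi))$ is admissible. Let $K_\varepsilon$ be the open Euclidean $\varepsilon$-neighbourhood of $K$; it is convex.

For $\xi_0\in X$ choose a vector in $K\cap L_d(u_{\xi_0})$. Its orthogonal projection onto $L_d(u_\xi)$ depends continuously on $\xi$, and so lies in $K_\varepsilon$ for $\xi$ near $\xi_0$. Combine finitely many of these local choices by a partition of unity. Since $K_\varepsilon\cap L_d(u_\xi)$ is convex, we obtain a continuous map $m:X\to\M$ with
$$
m(\xi)\in K_\varepsilon\cap L_d(u_\xi),\qquad \xi\in X.
$$
By Theorem \ref{thm.family}, $K_\varepsilon$ meets $\Sl_l$. This holds for all $\varepsilon>0$, $K$ is compact, and $\Sl_l$ is closed. Hence (I) holds, and the proof of Theorem \ref{thm.convex} is complete.
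\end{proof}

\noindent{\bf Remark 2.} The error sets of noisy Prony systems are stretched along the {\it Prony varieties} \cite{AGY}, whose nodes are described by linear conditions on $u$. By (II), if all nodes of a $k$-dimensional complex Prony variety are admissible, then $k$ nodes are redundant. By (III), for the least $d$ that fits the data (with $1\le d\le (N+1)/2$), the admissible set contains no complete algebraic curve at all.

\medskip

\noindent{\bf Remark 3.} The following examples show the role of the hypotheses.

{\it Hankel structure.} The matrices $I-P$, with $P$ positive semidefinite of trace one, form a compact convex set. Every vector is annihilated by one of them, but each has a kernel of dimension at most one.

{\it Complex polynomials.} The real $2\times2$ matrices in this set are Hankel. They annihilate every real vector, and none of them is zero.

{\it The bound $d+l\le N$.} If $l<d$ and $d+l=N+1$, then $H^{(d)}(m)$ has $l$ rows, so (II) holds for every point $K=\{m\}$. But $\dim\Sl_l\le2l<\dim\M$.

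{\it Continuity in} (IV). For $m=(t,1,-1,t)$ the matrix $H^{(2)}(m)$ always has rank two. Its kernel is spanned by $xt^2+(x^2-1)t+(x^2+x+1)$. The binary quadratic forms $x$ and $x^2-1$ have no common root. So, by compactness of the sphere, there is $R$ such that every point of the sphere is a node for some $|t|\le R$. Yet this disc of moment vectors misses $\Sl_1$.

\section{Moment distance}\label{sec.dist}

In this section we solve Problem \ref{prob.dist}. Fix any norm $\|\cdot\|$ on the complex space $\M$, and let $\|\cdot\|_*$ be the dual norm on $\Pi_N$. For $u\in\PP^d$ put
\begin{equation}\label{eq.eta}
\eta_m(u)=\dist\big(m,L_d(u)\big)=\max_{0\ne v\in\Pi_{N-d}}\frac{|m(uv)|}{\|uv\|_*},
\end{equation}
the second equality being the Hahn--Banach theorem. This is the error of the best fit with nodes at the roots of $u$. Equivalently, it is the size of the least Hankel perturbation which puts $u$ in the kernel. For Euclidean norms it is the cost function of the variable projection method \cite{UM}. It will take the place of the quotient $\|Hu\|/\|u\|$.

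\begin{definition}
For an arbitrary $(N-d+1)\times(d+1)$ matrix $B$ put
$$
\|B\|_\times=\max\left\{\frac{|v^TBu|}{\|uv\|_*}\ :\ 0\ne u\in\Pi_d,\ 0\ne v\in\Pi_{N-d}\right\}.
$$
\end{definition}

This is a norm on all matrices. Every $f\in\Pi_N$ factors as $uv$ with $u\in\Pi_d$ and $v\in\Pi_{N-d}$, so $\|H^{(d)}(m)\|_\times=\|m\|$.

\begin{theorem}\label{thm.minmax}
For every norm on $\M$, every $m\in\M$ and all $0\le l\le d\le N-l$,
\begin{equation}\label{eq.minmax}
\rho_l(m)=\min_{\substack{V\subset\Pi_d\\ \codim V=l}}\ \max_{0\ne u\in V}\eta_m(u)
=\min_{\rank B\le l}\|H^{(d)}(m)-B\|_\times .
\end{equation}
The last minimum is attained at a Hankel matrix.
\end{theorem}

\begin{proof}
Let $V$ have codimension $l$, and let $K$ be the closed ball with centre $m$ and radius $\max_V\eta_m$. Every nonzero $u\in V$ is admissible for $K$. By Theorem \ref{thm.convex},
$$
\rho_l(m)\le\max_V\eta_m .
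$$
Next let $\rank B\le l$, and choose $V\subset\ker B$ of codimension $l$. For $u\in V$ we have $m(uv)=v^T(H^{(d)}(m)-B)u$. So by \eqref{eq.eta},
$$
\max_V\eta_m\le\|H^{(d)}(m)-B\|_\times .
$$
Finally, let $m'$ be a point of $\Sl_l$ nearest to $m$. Then $B=H^{(d)}(m')$ has rank at most $l$, and $\|H^{(d)}(m)-B\|_\times=\rho_l(m)$. For this $B$ both inequalities are equalities, which proves Theorem \ref{thm.minmax}.
\end{proof}

\noindent{\bf Remark 4.} For $d=l$ the first equality in \eqref{eq.minmax} is the definition of $\rho_l$. For $d>l$ it says that any subspace of good node sets, for instance a numerical kernel, can be exchanged for one signal with $l$ nodes at no cost. When $N=2d$, the min-max values of the single function $\eta_m$ on $\PP^d$ are all the optimal errors $\rho_0\ge\dots\ge\rho_d$. The formula is an identity, and we do not claim that it gives a fast algorithm.

\medskip

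\noindent{\bf Remark 5.} Convex constraints can be added. Let $\mathcal C$ be the cone of moment vectors of positive measures on $[-1,1]$. If $m'\in\mathcal C\cap L_l(q)$, then $m'(|q|^2)=0$, so $\mathcal C\cap\Sl_l$ corresponds to the positive signals with at most $l$ nodes in $[-1,1]$. Applying Theorem \ref{thm.convex} to the intersection of $\mathcal C$ with a ball gives
$$
\dist(m,\mathcal C\cap\Sl_l)=\min_{\codim V=l}\ \sup_{0\ne u\in V}\dist\big(m,\mathcal C\cap L_d(u)\big).
$$
Real nodes with amplitudes of both signs are not a convex constraint, and are not covered.

\medskip

By Theorem \ref{thm.minmax}, an unstructured approximation of the Hankel matrix yields a signal with $l$ nodes. We illustrate this with minors. As in \cite{GY}, let $\delta_l$ be the largest absolute value of an $l\times l$ minor of $H^{(d)}(m)$, and put $\delta_0=1$.

\begin{corollary}\label{cor.minors}
Let $\|m\|=\max_i|m_i|$, $0\le l\le d\le N-l$ and $\delta_l>0$. Then
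$$
\frac1{(l+1)^2}\,\frac{\delta_{l+1}}{\delta_l}\ \le\ \rho_l(m)\ \le\ 2^N\,\frac{\delta_{l+1}}{\delta_l}.
$$
\end{corollary}

\begin{proof}
For the upper bound we use the maximal volume construction of \cite{GT}. Write $H=H^{(d)}(m)$, choose a submatrix $H_{IJ}$ of order $l$ with $|\det H_{IJ}|=\delta_l$, and put $B=H_{\cdot J}H_{IJ}^{-1}H_{I\cdot}$. Then $\rank B\le l$. Each nonzero entry of $H-B$ is, up to sign, a minor of order $l+1$ divided by $\det H_{IJ}$. Hence
$$
|v^T(H-B)u|\le\frac{\delta_{l+1}}{\delta_l}\|u\|_1\|v\|_1 ,
$$
where $\|\cdot\|_1=\|\cdot\|_*$ is the sum of the moduli of the coefficients. The Mahler measure $M$ is multiplicative and satisfies $M(f)\le\|f\|_1\le2^nM(f)$ on $\Pi_n$ \cite{Mahler}. So $\|u\|_1\|v\|_1\le2^N\|uv\|_1$, and Theorem \ref{thm.minmax} gives the upper bound.

For the lower bound assume $\delta_{l+1}>0$, and take a submatrix $A$ of order $l+1$ with $|\det A|=\delta_{l+1}$. The entries of $A^{-1}$ are at most $\delta_l/\delta_{l+1}$ in modulus. The corresponding submatrix $A'$ for a nearest point of $\Sl_l$ has a kernel vector $w\neq0$. From $w=A^{-1}(A-A')w$ we get $1\le(l+1)^2\rho_l(m)\,\delta_l/\delta_{l+1}$.
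\end{proof}

\section{Singular values}\label{sec.sing}

In this section we compare the distances $\rho_l$ with ordinary singular values. Let $N=2d$, so that $H=H^{(d)}(m)$ is square of size $n=d+1$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. We give $m$ the spectral norm of $H$. Then $\rho_l\ge\sigma_{l+1}$. For a polynomial $u$, $\|u\|$ now denotes the Euclidean norm of its coefficients.

\begin{theorem}\label{thm.gap}
\leavevmode
\begin{enumerate}[label=(\Roman*)]
\item Let $j,k\ge1$ and $l=(4j-2)k$. There is a Hankel matrix of size $l+2k$ and rank $l+k$ with
$$
\rho_{l+k-1}\ge\frac{l}{44k}\,\sigma_{l+1}.
$$
Reversing its columns gives a positive semidefinite Toeplitz matrix.
\item Let $l\ge2$ be even. There is a signal with $l+1$ nodes in $[-1,1]$ and positive amplitudes whose Hankel matrix of size $l+2$ satisfies $\rho_l\ge\frac1{12}\sqrt l\,\sigma_{l+1}$.
\end{enumerate}
\end{theorem}

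\begin{proof}
Both parts come from one construction. Let $q$ be an even polynomial of degree $s$ with simple roots. Let $|\omega|=1$, and let $\xi$ satisfy
$$
|\xi|\le1,\qquad q(\xi)\ne0,\qquad |1-\omega^2\xi^2|\ge1 .
$$
Put $\tilde q=(1-\omega^2x^2)q$. Let $H_0$ be the Hankel matrix of size $s+2$ of a signal with nonzero amplitudes at all the roots of $q$. Let $H_1$ be that of a single node $\xi$ with amplitude $a$, where $|a|=|q(\xi)|^{-2}$. With $J$ the $k\times k$ reversal matrix and $t>0$, the matrix
$$
H=(tH_0+H_1)\otimes J
$$
is Hankel, of size $n=(s+2)k$ and rank $l+k$, where $l=sk$.

\begin{lemma}\label{lem.example}
For large $t$ we have $\rho_{l+k-1}\ge\dfrac{\|q\|}{6\|\tilde q\|}\,\sigma_{l+1}$.
\end{lemma}

\begin{proof}
We view matrices as bilinear forms on $\Pi_{n-1}$. The kernel $V$ of $H_0\otimes J$ consists of the polynomials $u=q(x^k)(p_0+x^kp_1)$ with $p_0,p_1\in\Pi_{k-1}$. Since $q$ is even, $\|u\|^2=\|q\|^2(\|p_0\|^2+\|p_1\|^2)$. For $u,u'\in V$,
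\begin{equation}\label{eq.restr}
H(u,u')=a\,q(\xi)^2\,(p_0'+\xi p_1')^TJ(p_0+\xi p_1).
\end{equation}
So the restriction of $H$ to $V\times V$ has norm at most $2/\|q\|^2$.

Let $E$ be a Hankel matrix with $\|E\|\le\mu:=1/(2\|q\|\|\tilde q\|)$. Write $H-E$ in blocks with respect to $V^\perp\oplus V$. The first diagonal block is $t$ times a fixed invertible matrix of size $l$, plus a bounded term, and the other blocks are bounded. Hence for large $t$ we have $\rank(H-E)=l+\rank S_E$, where the Schur complement is
$$
S_E=(H-E)|_{V\times V}+O(1/t)
$$
uniformly in $E$. For $E=0$ this gives $\sigma_{l+1}\le\|S_0\|\le3/\|q\|^2$.

For unit vectors $p,p'\in\Pi_{k-1}$ put $u=(1+\omega x^k)q(x^k)p$ and $u'=(1-\omega x^k)q(x^k)p'$. By \eqref{eq.restr}, $H(u,u')=c\,p'^TJp$ with a constant $|c|\ge1$. On the other hand $uu'=fg$, where
$$
f=\tilde q(x^k)p\in\Pi_{n+k-1},\qquad g=q(x^k)p'\in\Pi_{n-k-1}.
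$$
Write $f=f_0+x^kf_1$ with $f_0\in\Pi_{k-1}$. The value of a Hankel form depends only on the product of its arguments, so
$$
|E(u,u')|=|E(f_0,g)+E(f_1,x^kg)|\le\sqrt2\,\mu\,\|\tilde q\|\|q\|=1/\sqrt2 .
$$
Thus for large $t$ the form $(p,p')\mapsto S_E(u,u')$ is nondegenerate for all such $E$. Therefore $\rank(H-E)\ge l+k$, and $\rho_{l+k-1}\ge\mu$. Together with the bound on $\sigma_{l+1}$ this proves Lemma \ref{lem.example}.
\end{proof}

For (I) take $\omega=1$ and
$$
q=\frac{(1-x^{2j})(1-x^{2j+2})}{(1-x^2)^2},\qquad s=4j-2 .
$$
The roots of $q$ are simple and lie on the unit circle. Its nonzero coefficients are $1,2,\ldots,j,j,\ldots,2,1$. So $\|q\|^2\ge2j^3/3$, while $\|\tilde q\|^2=2j$, and
$$
\frac{\|q\|}{6\|\tilde q\|}\ge\frac j{11}\ge\frac l{44k}.
$$
Choose $\xi$ on the unit circle, and give each node $\zeta$ an amplitude that is a positive multiple of $\zeta^{-(s+1)}$. Reversing the columns of $H$ then gives a positive semidefinite Toeplitz matrix.

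For (II) take $k=1$, $\omega^2=-1$, $\xi=0$ and positive amplitudes. For $q=(1-x^2)^j$ with $l=2j$, the parallelogram law gives
$$
\|q\|^2=\binom{2j}{j},\qquad
\|\tilde q\|^2=4\binom{2j}{j}-\binom{2j+2}{j+1}=\frac2{j+1}\binom{2j}{j}.
$$
Hence $\|q\|/\|\tilde q\|>\sqrt l/2$. This inequality persists when $q$ is replaced by a nearby even polynomial with simple roots in $(-1,1)$. Lemma \ref{lem.example} now completes the proof of Theorem \ref{thm.gap}.
\end{proof}

In these examples $\rho_l\le\|H_1\|$ stays bounded while $\sigma_l\to\infty$, so the $l$ large nodes are well above the noise. In this regime a linear loss is the worst possible.

\begin{theorem}\label{thm.upper}
Let $1\le l<n$. If $\rho_l\le\sigma_l/(122n)$, then $\rho_l\le41n\,\sigma_{l+1}$.
\end{theorem}

\begin{proof}
We may assume that $\rho=\rho_l>0$. Let $m'\in L_l(q)$ be a point of $\Sl_l$ nearest to $m$, and put $r=m-m'$ and $k=d-l$. Since $\rho<\sigma_l$, the matrix $H'=H^{(d)}(m')$ has rank exactly $l$, and its kernel is $V=q\,\Pi_k$.

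We first derive the usual first order optimality condition. The pairs $(q,m')$ with $q\in\PP^l$ and $m'\in L_l(q)$ form a complex manifold of dimension $2l$. A tangent vector $(\dot q,\dot m)$ satisfies
$$
\dot m(qv)+m'(\dot qv)=0,\qquad v\in\Pi_{N-l}.
$$
Taking $v\in q\,\Pi_{2k}$ shows that $\dot m\in L_{2l}(q^2)$. If $\dot m=0$, then $\dot q\,\Pi_k\subset V$, so $\dot q$ is proportional to $q$ and the tangent vector is zero. By a dimension count, every element of $L_{2l}(q^2)$ is the velocity of a curve in $\Sl_l$ through $m'$. Since $m'$ is nearest to $m$ and the norm is convex, it follows that $\dist(r,L_{2l}(q^2))=\rho$.

Let $\|\cdot\|_{L^1}$ refer to normalized arc length on the unit circle, and put
$$
\tau=\max_{0\ne g\in\Pi_{2k}}\frac{|r(q^2g)|}{\|q^2g\|_{L^1}} .
$$
By Hahn--Banach there is $r'\in\M$ with $r-r'\in L_{2l}(q^2)$ and $|r'(f)|\le\tau\|f\|_{L^1}$ for all $f\in\Pi_N$. By Cauchy--Schwarz its Hankel matrix has norm at most $\tau$. Hence $\rho\le\tau$.

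To estimate $\tau$ we use a signed variant of the Fej\'er--Riesz factorization.

\begin{lemma}\label{lem.factor}
If $g\in\Pi_{2k}$ and $x^{-k}g$ is real on the unit circle, then $g=w_1w_2$ with $w_1,w_2\in\Pi_k$ and $\|qw_i\|^2\le15n\|q^2g\|_{L^1}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Let $g\ne0$. Its roots off the circle come in pairs $\zeta,1/\bar\zeta$; give one root of each pair to $w_1$ and the other to $w_2$. List the roots on the circle in cyclic order, with multiplicity, as $\alpha_1,\beta_1,\alpha_2,\beta_2,\ldots$. Give the $\alpha_i$ to $w_1$ and the $\beta_i$ to $w_2$. After rescaling the two factors, on the circle we have
$$
|w_1/w_2|=|\Phi|,\qquad \Phi(x)=\prod_i\frac{x-\alpha_i}{x-\beta_i}.
$$

Let $|x|=s:=1-1/n$. As $\zeta$ goes round the circle, the positive and negative variations of $\log|x-\zeta|$ both equal $\log\frac{1+s}{1-s}$. The arcs from $\alpha_i$ to $\beta_i$ do not overlap, so $|\Phi(x)|^{\pm1}\le2n$.

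The polynomial $w_3=w_1/\Phi\in\Pi_k$ has the same modulus as $w_2$ on the unit circle. So $h=q^2w_1w_3$ satisfies $\|h\|_{L^1}=\|q^2g\|_{L^1}$, and
$$
(qw_1)^2=h\Phi,\qquad (qw_3)^2=h/\Phi .
$$
The means of $|h|$ over circles increase with the radius. Hence the means of $|qw_1|^2$ and $|qw_3|^2$ over $|x|=s$ are at most $2n\|h\|_{L^1}$. These polynomials have degree at most $n-1$, so passing to the unit circle costs a factor at most $s^{-2(n-1)}\le e^2$. As $2e^2<15$, Lemma \ref{lem.factor} follows.
\end{proof}

Write $H$ in blocks with respect to orthonormal bases of $V^\perp$ and $V$:
$$
H=\begin{bmatrix}A&B\\B^T&D\end{bmatrix}.
$$
Here $B$ and $D$ are also blocks of $H-H'$. Any $g\in\Pi_{2k}$ is $g_1+\sqrt{-1}\,g_2$, where $x^{-k}g_i$ is real and $|g_i|\le|g|$ on the circle. Applying Lemma \ref{lem.factor} to $g_1$ and $g_2$ gives $\tau\le30n\|D\|$. Thus
$$
\|D\|\ge\frac\rho{30n},\qquad \|B\|\le\rho,\qquad
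\sigma_{\min}(A)\ge\sigma_l-2\rho\ge120n\rho .
$$
The Schur complement $S=D-B^TA^{-1}B$ therefore has norm at least $\rho/(40n)$. So $\diag(A,S)$ has at least $l+1$ singular values that are not less than $\rho/(40n)$. Finally,
$$
\diag(A,S)=P^THP,\qquad
P=\begin{bmatrix}I&-A^{-1}B\\0&I\end{bmatrix},\qquad \|P\|\le1+\tfrac1{120}.
$$
Hence $\sigma_{l+1}\ge\rho/(41n)$. This completes the proof of Theorem \ref{thm.upper}.
\end{proof}

\noindent{\bf Remark 6.} Theorem \ref{thm.upper} and Theorem \ref{thm.gap}(I) with $k=1$ show that, under the hypothesis of Theorem \ref{thm.upper}, the worst ratio $\rho_l/\sigma_{l+1}$ has exact order $n$. We do not know whether the linear bound holds without that hypothesis. The identity \eqref{eq.minmax} needs no assumption of this kind.

\begin{thebibliography}{99}

\bibitem{AAK} V. M. Adamjan, D. Z. Arov and M. G. Krein, \emph{Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem}, Math. USSR-Sb. 15 (1971), 31--73.

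\bibitem{AGY} A. Akinshin, G. Goldman and Y. Yomdin, \emph{Geometry of error amplification in solving the Prony system with near-colliding nodes}, Math. Comp. 90 (2021), 267--302.

\bibitem{BCQ} L. Baratchart, S. Chevillard and T. Qian, \emph{Minimax principle and lower bounds in $H^2$-rational approximation}, arXiv:1501.01161.

\bibitem{BS} L. Baratchart and F. Seyfert, \emph{An $L^p$ analog to AAK theory for $p\ge2$}, J. Funct. Anal. 191 (2002), 52--122.

\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin, \emph{Super-resolution of near-colliding point sources}, Inf. Inference 10 (2021), 515--572.

\bibitem{BM} G. Beylkin and L. Monz\'on, \emph{On approximation of functions by exponential sums}, Appl. Comput. Harmon. Anal. 19 (2005), 17--48.

\bibitem{Bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press, 1972.

\bibitem{GY} G. Goldman and Y. Yomdin, \emph{On algebraic properties of low rank approximations of Prony systems}, arXiv preprint, March 2018.

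\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math. 280 (2001), 47--51.

\bibitem{IK} A. Iarrobino and V. Kanev, \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}, Lecture Notes in Math. 1721, Springer, 1999.

\bibitem{KMS} M. Kapralov, C. Musco and K. Sheth, \emph{Sublinear time low-rank approximation of Hankel matrices}, arXiv:2511.21418.

\bibitem{KPP} H. Knirsch, M. Petz and G. Plonka, \emph{Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm}, arXiv:2004.11099.

\bibitem{LZ} P. Liu and H. Zhang, \emph{A mathematical theory of the computational resolution limit in one dimension}, Appl. Comput. Harmon. Anal. 56 (2022), 402--446.

\bibitem{Mahler} K. Mahler, \emph{An application of Jensen's formula to polynomials}, Mathematika 7 (1960), 98--100.

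\bibitem{Rump} S. M. Rump, \emph{Structured perturbations. Part I: Normwise distances}, SIAM J. Matrix Anal. Appl. 25 (2003), 1--30.

\bibitem{Sch} R. L. E. Schwarzenberger, \emph{The secant bundle of a projective variety}, Proc. London Math. Soc. (3) 14 (1964), 369--384.

\bibitem{Segal} G. Segal, \emph{The topology of spaces of rational functions}, Acta Math. 143 (1979), 39--72.

\bibitem{UM} K. Usevich and I. Markovsky, \emph{Variable projection for affinely structured low-rank approximation in weighted 2-norms}, J. Comput. Appl. Math. 272 (2014), 430--448.

\end{thebibliography}

\end{document}
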